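# Singular Temperatures of Self-Attention: Real Ginibre Statistics for the Zeros of the Attention Determinant

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spectrum of a random softmax attention matrix has so far been studied one temperature at a time. We fix the weights, vary the inverse temperature $\beta$, and ask how often the matrix loses rank. For $n$ orthonormal tokens and Gaussian weights in the proportional regime, we prove that the values of $\beta$ at which attention is singular have asymptotic density $\sqrt{n\kappa(\beta)/2\pi}$, with $\kappa$ explicit. On the scale $n^{-1/2}$, they converge to the point process of real eigenvalues of the real Ginibre ensemble. We also determine the limiting distribution of the complex zeros, which is rotation invariant. The proof eliminates the queries one by one, simultaneously at nearby temperatures. A trace is nearly conserved during the elimination, and it is the only parameter that survives in the limit.

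## 1 Introduction

Self-attention (Vaswani et al., 2017) mixes tokens through the stochastic matrix $A(\beta)=\operatorname{softmax}(\beta S)$, where $S$ is the query–key score matrix. Hayase, Collins and Karakida (2025) proved a Gaussian equivalence for this matrix at random initialization. For each fixed $\beta$, its bulk singular values are those of a linear combination of $S$ and independent Gaussian noise.

One draw of the weights, however, defines a whole curve $\beta\mapsto A(\beta)$, and changing the attention scale moves along it. We ask where this curve meets the singular matrices. At such a point, a pattern of values across the tokens is erased from the output. With one-dimensional queries and keys this never happens, because the kernel $e^{xy}$ is strictly totally positive. To our knowledge, the question has not been considered in high dimension.

We show that every fixed interval of positive inverse temperatures contains order $\sqrt n$ such points. We find the constant and the local statistics (Theorem 3.1). A bulk law cannot give this information, since it is insensitive to any single singular value. There is also no independent noise to exploit: the derivative of $\exp(\beta S)$ in $\beta$ is an entrywise function of $\exp(\beta S)$ itself. The proof shows that, near a zero of the determinant, this derivative nevertheless acts like an independent Gaussian matrix.

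### 1.1 Related Work

**Spectra of attention matrices.** Nait Saada et al. (2024) related the spectral gap of attention to rank collapse. After the bulk law of Hayase et al. (2025), Jerschow (2026) proved that the leading non-Perron singular values stick to the upper edge, and Hayase and Karakida (2026) treated several heads. These results concern a single temperature. As in the last two papers, we condition on the keys and use the exact covariance of a row. Our use of the Maurey–Pisier inequality is close to that of Hayase and Karakida, and the linearization of the covariance goes back to El Karoui (2010).

**Singular points of random matrix functions.** Edelman, Kostlan and Shub (1994) found the square-root law for real eigenvalues of Gaussian matrices and pencils. Edelman and Kostlan (1995) computed expected counts for matrices whose entries are i.i.d. Gaussian functions. Krishnapur (2009) studied determinants of complex Gaussian analytic matrix functions. Global laws for random matrix polynomials appear in Barbarino and Noferini (2021) and Shah and Zeng (2026). Tao and Vu (2015) proved local universality and the square-root law for eigenvalues of matrices with independent entries under moment matching. These results do not cover $\exp(\beta S)$, whose entries are dependent and skewed, and whose Taylor coefficients are all functions of one matrix.

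**Methods.** We borrow from Tao and Vu (2010) the idea of projecting a few rows onto the kernel of the others and applying a central limit theorem. Here that kernel moves with $\beta$, and controlling its motion is the main new step. We also use Girko's distance formula for log-determinants (see Nguyen and Vu, 2014), the second-order Poincaré method of Chatterjee (2009), and an orthogonal expansion in principal minors as in Bordenave et al. (2022). Lemma B.4 is in the spirit of Nazarov et al. (2003).

## 2 Preliminaries

Let $X\in\mathbb R^{n\times d}$ be deterministic with $XX^\top=I_n$. Let $W^Q,W^K$ be independent $d\times d_{\rm qk}$ matrices with i.i.d. $\mathcal N(0,1)$ entries, and set
$$S=\frac{XW^Q(W^K)^\top X^\top}{\sqrt{d_{\rm qk}}},\qquad A(\beta)_{ij}=\frac{e^{\beta S_{ij}}}{\sum_l e^{\beta S_{il}}}.$$
Thus $S_{ij}=q_i\cdot w_j$, where the queries $q_i$ are independent standard Gaussian vectors and the keys $w_j$ are the rows of $XW^K/\sqrt{d_{\rm qk}}$. Write $G=(w_j\cdot w_l)_{j,l}$. Exponentials of matrices are always entrywise.

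**Definition 2.1.** Let $\mathcal S_n$ be the counting measure, with multiplicity, of the zeros of the entire function $\beta\mapsto\det\exp(\beta S)$. Its points in $(0,\infty)$ are the *singular temperatures*. They are exactly the $\beta>0$ for which $A(\beta)$ is singular.

**Definition 2.2.** A deterministic sequence of key configurations is *regular with limit $\mu$* if $\sup_n\|G\|<\infty$, if $\max_{j,l}|G_{jl}-\delta_{jl}|\le n^{-2/5}$ for large $n$, and if the empirical spectral distribution of $G$ converges weakly to $\mu$.

For $\beta\in\mathbb C$, define functions of a standard Gaussian query $q$ by $x_j(\beta)=\exp(\beta\,q\cdot w_j-\beta^2G_{jj}/2)$. The vector $x(\beta)=(x_j(\beta))_{j\le n}$ satisfies
$$\mathbb E[x(\beta)x(\beta')^\top]=K(\beta\beta'),\qquad K(t):=\exp(tG).\tag{2.1}$$
Let $M(\beta)$ have rows $x(\beta)(q_i)^\top$. It differs from $\exp(\beta S)$ by nonzero column factors, so $\det M$ also has zeros $\mathcal S_n$.

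We recall the limit process (Forrester and Nagao, 2007; Borodin and Sinclair, 2009, Section 8). Let $\Gamma$ be an $m\times m$ *real Ginibre matrix*, with i.i.d. $\mathcal N(0,1)$ entries. As $m\to\infty$ through even values, its eigenvalues converge in law to a simple Pfaffian point process $\mathrm{Gin}$ on $\mathbb C$. The real points of $\mathrm{Gin}$ form a stationary process of intensity $(2\pi)^{-1/2}$. Their two-point function at distance $s\ge0$ is
$$\frac1{2\pi}\Big(1-e^{-s^2}+\sqrt{\pi/2}\;s\,e^{-s^2/2}\operatorname{erfc}(s/\sqrt2)\Big).$$
In particular,
$$\mathbb E\,\mathrm{Gin}([0,R])=R/\sqrt{2\pi},\qquad \operatorname{Var}\mathrm{Gin}([0,R])\le CR.\tag{2.2}$$

## 3 Singular Temperatures

For $t,\beta>0$, define
$$\Phi(t)=\int\log\big(e^t-1-t+\lambda t\big)\,\mu(d\lambda),\qquad \kappa(\beta)=\frac{d}{dt}\big(t\Phi'(t)\big)\Big|_{t=\beta^2}.\tag{3.1}$$
Let $\nu_\lambda$ take the values $1,2,3,\dots$ with probabilities proportional to $\lambda t,\ t^2/2!,\ t^3/3!,\dots$, where $t=\beta^2$. Differentiation gives
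$$t\Phi'(t)=\int\mathbb E\nu_\lambda\,\mu(d\lambda),\qquad \beta^2\kappa(\beta)=\int\operatorname{Var}\nu_\lambda\,\mu(d\lambda)>0.\tag{3.2}$$
We write $\kappa_n$ for the function obtained by replacing $\Phi$ with $\Phi_n(t)=n^{-1}\log\det K(t)$.

**Theorem 3.1.** *Let the keys be regular with limit $\mu$, and let $0<\beta_-<\beta_+<\infty$. The following hold as $n\to\infty$.*

*(i) Number of singular temperatures. Counted with or without multiplicity,*
$$\frac{\#\{\beta\in[\beta_-,\beta_+]:\det A(\beta)=0\}}{\sqrt n}\ \xrightarrow{\ L^1\ }\ \int_{\beta_-}^{\beta_+}\sqrt{\frac{\kappa(\beta)}{2\pi}}\,d\beta .$$

*(ii) Local statistics. For any deterministic sequence $\beta_0=\beta_0(n)\in[\beta_-,\beta_+]$, the image of $\mathcal S_n$ under $\beta\mapsto\sqrt{n\kappa(\beta_0)}\,(\beta-\beta_0)$ converges in law, in the vague topology, to $\mathrm{Gin}$. Jointly, its real points converge to the real points of $\mathrm{Gin}$.*

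*(iii) Complex zeros. Almost surely, in the vague topology on $\mathbb C$,*
$$\frac1n\mathcal S_n\to\rho:=\big(1+\mu(\{0\})\big)\delta_0+\frac1\pi\kappa(|\beta|)\,d^2\beta .$$
*Moreover, for $p\ge1$, $\varepsilon>0$ and all $C^2$ functions $\varphi$ supported in a fixed compact subset of $\mathbb C\setminus\{0\}$,*
$$\Big\|\int\varphi\,d\mathcal S_n-\frac n\pi\int\varphi(\beta)\kappa_n(|\beta|)\,d^2\beta\Big\|_p\le C_{p,\varepsilon}\,n^\varepsilon\int|\Delta\varphi|.\tag{3.3}$$

The proof is completed in Section 4.6. The right side of (3.3) is invariant under dilation of $\varphi$, so it identifies the density of complex zeros on every scale $n^{-1/2+\delta}$ with $0<\delta\le1/2$.

**Remark 3.2 (Reduction to fixed keys).** Suppose $n/d_{\rm qk}\to\gamma\in(0,\infty)$. Then Gaussian keys are almost surely regular, and $\mu$ is the Marchenko–Pastur law of ratio $\gamma$ and mean one. This follows from the Gaussian operator norm bound, Bernstein's inequality and the Marchenko–Pastur theorem. Theorem 3.1 therefore applies to the model of Hayase et al. (2025), conditionally on almost every sequence of keys. From now on the keys are fixed and regular.

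## 4 Equivalent Random Determinants

We prove (ii) by passing through the functions in Table 1, where
$$m=2\lfloor n^{1/40}\rfloor .$$
To deduce (i), we also need uniform integrability of local zero counts. This comes from the log-determinant estimate of Section 4.1, which also proves (iii).

**Table 1.** The chain of comparisons.

| Function | Description | Relation to the previous row | Section |
|---|---|---|---|
| $\det M(\beta)$ | Exponentiated scores | | 4.1 |
| $D_n(z)$ | Normalized near $\beta_0$ | Same zeros, rescaled | 4.2 |
| $D_m(z)$ | $n-m$ queries eliminated | Ratio tends to 1 | 4.3 |
| $D^{\rm G}(z)$ | Remaining rows made Gaussian | Ratio tends to 1 | 4.4 |
| $P_m(z)$ | $\det(\Gamma-zI)/\det\Gamma$ | Same limit laws | 4.5 |

We write $Y\prec y$ if $\|Y\|_p\le C_{p,\varepsilon}n^\varepsilon y$ for all $p\ge1$ and $\varepsilon>0$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-D})$ for every $D$. Further conventions are in Appendix A, and the estimates for a single query are in Appendix B.

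### 4.1 Fluctuation of the Log-Determinant

**Lemma 4.1.** *Uniformly for $\beta$ in a compact subset of $\mathbb C\setminus\{0\}$,*
$$\mathcal L_n(\beta):=\log|\det M(\beta)|-\tfrac12\log\big(n!\det K(|\beta|^2)\big)\prec1 .$$

*Proof.* The entries of $f=K(|\beta|^2)^{-1/2}x(\beta)$ are orthonormal. Let $kY_k$ be the squared distance from $f(q_k)$ to the span of $f(q_{k+1}),\dots,f(q_n)$. Then $2\mathcal L_n=\sum_k\log Y_k$.

Condition on $q_{k+1},\dots,q_n$, and assume inductively that this span has dimension $n-k$. Then $kY_k=|f_k(q_k)|^2$, where $f_k$ has $k$ orthonormal entries in the span of the $x_j(\beta)$. So $Y_k$ has conditional mean one, and $Y_k-1\prec k^{-1/2}$ by Lemma B.3. Lemma B.4, applied to one entry of $f_k$, then gives $\log Y_k\prec1$. In particular $Y_k>0$ almost surely, which continues the induction.

For all $y>0$ we have $|\log y-(y-1)|\le4(y-1)^2(1+|\log y|)$. Hence
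$$2\mathcal L_n-\sum_k(Y_k-1)\prec\sum_kk^{-1}.$$
Burkholder's inequality gives $\sum_k(Y_k-1)\prec(\sum_kk^{-1})^{1/2}$. Both bounds are $O(\log n)$. ∎

### 4.2 Normal Frames

Fix $\beta_0\in[\beta_-,\beta_+]$ and put $\beta(z)=\beta_0+z/\sqrt{n\kappa(\beta_0)}$. Let $\mathcal Z\subset\mathbb C$ be a finite set containing $0$ and $1$. Let $\mathcal W$ be the complex span of the functions $x_j(\beta(z))$, for $j\le n$ and $z\in\mathcal Z$, with the Gaussian $L^2$ norm.

A *normal frame of size $k$* is a family $\psi(z)\in\mathcal W^k$, $z\in\mathcal Z$, which is real-valued for real $z$ and satisfies $\mathbb E[\psi(z)\psi(0)^\top]=I_k$. Here the expectation is over a fresh query. For such a frame, set
$$r(z)=\psi(z)-\psi(0),\qquad \Sigma(z,z')=\mathbb E[r(z)r(z')^*],\qquad D(z)=\frac{\det[\psi(z)(q_i)]_{i\le k}}{\det[\psi(0)(q_i)]_{i\le k}} .$$
The entries of $\psi(0)$ are orthonormal, and they are orthogonal to those of $r(z)$. A subscript will record the size of the frame.

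By (2.1) and Lemma B.1, an initial normal frame is
$$\psi_n(z)=K(\beta_0^2)^{1/2}K(\beta_0\beta(z))^{-1}x(\beta(z)).$$
Its determinant ratio is
$$D_n(z)=\frac{\det M(\beta(z))}{\det M(\beta_0)}\cdot\frac{\det K(\beta_0^2)}{\det K(\beta_0\beta(z))}.\tag{4.1}$$
This function does not depend on $\mathcal Z$. It is holomorphic for $|z|\le c\sqrt n$, and its zeros there are the rescaled points of $\mathcal S_n$.

**Lemma 4.2 (Initial frame).** *Uniformly for bounded $z,z'$,*
$$\|\Sigma_n(z,z')\|\le C/n,\qquad \operatorname{Tr}\Sigma_n(z,z')=z\bar z'+o(1),\qquad \log|D_n(z)|\prec1 .$$

*Proof.* Let $\widetilde K(t)=K(\beta_0^2)^{-1/2}K(t)K(\beta_0^2)^{-1/2}$ and
$$H(\beta,\beta')=\widetilde K(\beta_0\beta)^{-1}\widetilde K(\beta\beta')\widetilde K(\beta_0\beta')^{-1}.$$
Then $I+\Sigma_n(z,z')=H(\beta(z),\beta(\bar z'))$. By Lemma B.1, $H$ is holomorphic and bounded in operator norm on a fixed bidisc about $(\beta_0,\beta_0)$. It equals $I$ when either argument is $\beta_0$. Cauchy's estimates therefore give
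$$\Sigma_n(z,z')=\frac{z\bar z'}{n\kappa(\beta_0)}\Big(H_{12}+O(n^{-1/2})\Big),\qquad H_{12}=\partial_\beta\partial_{\beta'}H(\beta_0,\beta_0),$$
in operator norm, with $\|H_{12}\|\le C$. The first derivatives of $H$ vanish at $(\beta_0,\beta_0)$, so at that point
$$\operatorname{Tr}H_{12}=\partial_\beta\partial_{\beta'}\log\det H=n\,\partial_\beta\partial_{\beta'}\Phi_n(\beta\beta')=n\kappa_n(\beta_0).$$
Lemma B.1 gives $\kappa_n\to\kappa$ uniformly on $[\beta_-,\beta_+]$, which proves the first two claims. The third follows from Lemma 4.1 and the identity
$$\log|D_n(z)|=\mathcal L_n(\beta(z))-\mathcal L_n(\beta_0)+\tfrac12\log\det\big(I+\Sigma_n(z,z)\big).\qquad∎$$

### 4.3 Elimination and a Conserved Trace

Suppose that the normal frame $\psi_k$ has been built from $q_{k+1},\dots,q_n$. Reveal $q_k$ and set
$$a=\psi_k(0)(q_k),\qquad b_z=r_k(z)(q_k),\qquad \alpha_z=|a|^2+a^\top b_z,$$
$$v_z=\frac{a+b_z}{\alpha_z},\qquad u_z=v_z-v_0,\qquad \Pi_z=I-v_za^\top .$$
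The pivot $\alpha_z$ is a real-analytic function of $q_k$ with mean $k$, so it is almost surely nonzero. Choose measurably a real $k\times(k-1)$ isometry $U$ onto $a^\perp$, and define
$$\psi_{k-1}(z)=U^\top\Pi_z\psi_k(z).$$
Since $\Pi_zU=U$ and $\Pi_0$ is symmetric, this is again a normal frame.

The linear map $y\mapsto(U^\top\Pi_zy,\ a^\top y)$ is triangular with unit diagonal in the basis $(U,a/|a|^2)$. Its determinant is therefore independent of $z$. It sends $\psi_k(z)(q_k)$ to $(0,\alpha_z)$, and hence
$$D_k(z)=\frac{\alpha_z}{|a|^2}D_{k-1}(z).\tag{4.2}$$
Also $a^\top\Pi_z=0$, so $U\psi_{k-1}(z)=\Pi_z\psi_k(z)$. This gives $Ur_{k-1}(z)=\Pi_zr_k(z)-u_za^\top\psi_k(0)$, and by orthogonality
$$U\Sigma_{k-1}(z,z')U^\top=\Pi_z\Sigma_k(z,z')\Pi_{z'}^*+|a|^2u_zu_{z'}^* .\tag{4.3}$$
The projection in (4.3) loses trace and the rank-one term adds trace. The next lemma shows that these effects cancel on average.

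**Lemma 4.3 (Conservation).** *W.o.p., for all $z,z'\in\mathcal Z$, each of*
$$\Big|\frac{D_n(z)}{D_m(z)}-1\Big|,\qquad|\operatorname{Tr}\Sigma_m(z,z')-\operatorname{Tr}\Sigma_n(z,z')|,\qquad\|\Sigma_m(1,1)\|_F^2$$
*is at most $m^{-1/3}$. For each deterministic linear functional $c$ on $\mathcal W$, applied entrywise, we also have w.o.p., with probability bounds uniform in $c$,*
$$|c(\psi_m(z))|\le2\|c\|\sqrt{m/n}.\tag{4.4}$$

*Proof.* **Step 1 (one elimination).** Choose a constant $T\ge1+\max_z\operatorname{Tr}\Sigma_n(z,z)$. Call level $k$ *good* if $\max_z\operatorname{Tr}\Sigma_k(z,z)\le T$. At a good level, every $\Sigma=\Sigma_k(z,z')$ satisfies $|\operatorname{Tr}\Sigma|\le T$ and $\|\Sigma\|_F\le T$, by Cauchy–Schwarz.

Condition on $q_{k+1},\dots,q_n$ at a good level $k>m$. Let $y\in\mathbb C^k$ be a unit vector determined by these queries. By Lemma B.3, all of
$$\frac{|a|^2-k}{\sqrt k},\quad a^\top b_z,\quad|b_z|,\quad|\Sigma a|,\quad|\Sigma^\top a|,\quad a^\top\Sigma a,\quad a^\top y\tag{4.5}$$
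are $\prec1$. Write $\widetilde O$ for a bound that holds w.o.p. up to a factor $n^\varepsilon$, for every $\varepsilon>0$. Since $k\ge n^{1/40}$, we have $1/\alpha_z=k^{-1}(1+\widetilde O(k^{-1/2}))$. Consequently
$$u_z=\frac{b_z}{\alpha_z}-\frac{(a^\top b_z)\,a}{\alpha_z|a|^2}=\frac{b_z}k+\widetilde O(k^{-3/2}),\qquad v_{z'}^*v_z=\frac1k+\widetilde O(k^{-3/2}).$$
Let $\doteq$ denote equality up to $\widetilde O(k^{-3/2})$. We claim that
$$\log\frac{\alpha_z}{|a|^2}\doteq\frac{a^\top b_z}{k},\tag{4.6}$$
$$\operatorname{Tr}\Sigma_{k-1}-\operatorname{Tr}\Sigma\doteq\frac{b_{z'}^*b_z-a^\top\Sigma a-a^\top\Sigma b_z-b_{z'}^*\Sigma a}{k},\tag{4.7}$$
$$\|\Sigma_{k-1}\|_F^2-\|\Sigma\|_F^2\doteq\frac{2\big(b_1^\top\Sigma b_1-a^\top\Sigma^2a-2a^\top\Sigma^2b_1\big)}{k}\qquad(z=z'=1),\tag{4.8}$$
$$\log|\Pi_zy|^2+\frac1k\doteq\frac{1-|a^\top y|^2-2\operatorname{Re}\big[(y^*b_z)(a^\top y)\big]}{k}.\tag{4.9}$$

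Equation (4.6) is immediate. By (4.3), the left side of (4.7) equals
$$-a^\top\Sigma v_z-v_{z'}^*\Sigma a+(a^\top\Sigma a)\,v_{z'}^*v_z+|a|^2u_{z'}^*u_z,$$
and substitution gives the claim.

In (4.8) everything is real. With $v=v_1$ and $u=u_1$, the right side of (4.3) is $\Sigma+\Delta$, where
$$\Delta=-va^\top\Sigma-\Sigma av^\top+(a^\top\Sigma a)vv^\top+|a|^2uu^\top .$$
The first two terms have Frobenius norm $\widetilde O(k^{-1/2})$, and the last two have Frobenius norm $\widetilde O(k^{-1})$. Moreover $a^\top\Sigma v=\widetilde O(k^{-1})$ and $v^\top\Sigma v=\widetilde O(k^{-2})$. Thus
$$\|\Delta\|_F^2\doteq\frac{2a^\top\Sigma^2a}{k},\qquad 2\operatorname{Tr}\Sigma\Delta\doteq\frac{2b_1^\top\Sigma b_1-4a^\top\Sigma^2(a+b_1)}{k},$$
and their sum is (4.8). Finally, (4.9) follows from
$$|\Pi_zy|^2=1-2\operatorname{Re}[(y^*v_z)(a^\top y)]+|v_z|^2|a^\top y|^2 .$$

**Step 2 (summation).** Conditionally, $\mathbb Eaa^\top=I$, $\mathbb Eb_za^\top=0$ and $\mathbb Eb_zb_{z'}^*=\Sigma$. Hence every numerator on the right of (4.6)–(4.9) has conditional mean zero. Each is $\prec1$ by (4.5).

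Sum downward from $k=n$, stopping on reaching level $m$ or a level that is not good. By Burkholder's inequality, all partial sums of the right sides are $\prec(\sum_{k>m}k^{-2})^{1/2}\le m^{-1/2}$. The errors also sum to $\widetilde O(m^{-1/2})$. By (4.7), w.o.p. the traces have changed by less than one at the stopping level. That level is therefore good and equals $m$. The first three bounds now follow from (4.2), (4.6)–(4.8) and $\|\Sigma_n(1,1)\|_F^2\le C/n$.

For (4.4), take $y$ in the direction of $c(\psi_k(z))$; if this vector vanishes, it stays zero. Then $|c(\psi_{k-1}(z))|=|\Pi_zy|\,|c(\psi_k(z))|$. Summing (4.9) gives
$$|c(\psi_m(z))|^2\le(1+o(1))\frac mn\,|c(\psi_n(z))|^2\le(1+o(1))\frac mn\,\|c\|^2\,\|I+\Sigma_n(z,z)\| .\qquad∎$$

### 4.4 Gaussian Equivalence for the Reduced Determinant

Let $\Omega$ be the event that the conclusions of Lemma 4.3 hold, with (4.4) imposed for the mean $F\mapsto\mathbb EF$ and for the $n|\mathcal Z|$ functionals $c_{jl}$ of Lemma B.2. This event is determined by $q_{m+1},\dots,q_n$ and holds w.o.p. We condition on these queries, in $\Omega$.

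Let $f$ list the real and imaginary parts of the entries of $\psi_m(z)$, $z\in\mathcal Z$. Let $g_1,\dots,g_m$ be independent centered Gaussian vectors with covariance $\mathbb Eff^\top$. Replacing each $f(q_i)$ by $g_i$ turns the matrix $\Psi(z)$ with rows $\psi_m(z)(q_i)^\top$ into a matrix $\Gamma+V(z)$, with $V(0)=0$.

Because the frame is normal, $\Gamma$ is real Ginibre and is independent of $V$. The rows of $V$ are i.i.d. with covariances $\Sigma_m(z,z')$, and $V(1)$ is real. Set
$$D^{\rm G}(z)=\det(\Gamma+V(z))/\det\Gamma .$$

**Lemma 4.4 (Gaussian equivalence).** *There is a coupling under which, with conditional probability at least $1-C/m$, we have $|D_m(z)/D^{\rm G}(z)-1|\le Cm^{-3}$ for all $z\in\mathcal Z$.*

*Proof.* On $\Omega$, the vector $f$ satisfies the hypotheses of Lemma B.5. We can thus couple the rows independently with $\mathbb E|f(q_i)-g_i|\le m^{-8}$. With probability at least $1-1/m$, we have $\sum_i|f(q_i)-g_i|\le m^{-6}$. This sum bounds the trace norm of each $\Psi(z)-\Gamma-V(z)$.

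The distance from a row of $\Gamma+V(z)$ to the span of the others is less than $s$ with probability at most $Cs$. Indeed, condition on $V$ and on the other rows of $\Gamma$. A unit normal then has real or imaginary part of length at least $2^{-1/2}$, and the remaining row of $\Gamma$ is standard Gaussian.

The inverse squares of these distances sum to $\|(\Gamma+V(z))^{-1}\|_F^2$. Hence $\|(\Gamma+V(z))^{-1}\|\le m^3$, except with probability $Cm^{-3/2}$. Now use $|\det(I+B)-1|\le e^{\operatorname{Tr}|B|}-1$ to obtain $\det\Psi(z)=(1+O(m^{-3}))\det(\Gamma+V(z))$. Dividing by the same identity at $z=0$ finishes the proof. ∎

### 4.5 Comparison with the Ginibre Characteristic Polynomial

Put $P_m(z)=\det(\Gamma-zI)/\det\Gamma$. We keep the conditioning of Section 4.4.

**Lemma 4.5.** *Uniformly on $\Omega$:*

*(a) $\mathbb E(\log^+|D^{\rm G}(z)|)^2+\mathbb E(\log^+|P_m(z)|)^2\le C$ for $z\in\mathcal Z$.*

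*(b) The bounded-Lipschitz distance between the laws of $(D^{\rm G}(z))_{z\in\mathcal Z}$ and $(P_m(z))_{z\in\mathcal Z}$ tends to zero.*

*Proof.* **Step 1 (orthogonal expansion).** We treat both functions together, taking $V(z)=-zI$ for $P_m$. Realize $\Gamma=O_1\operatorname{diag}(s_1,\dots,s_m)O_2^\top$, where $s_1\le\dots\le s_m$ are the singular values and $O_1,O_2$ are independent Haar orthogonal matrices, independent of $s$. Put $\xi_i=1/(\sqrt m\,s_i)$ and $B(z)=\sqrt m\,O_1^\top V(z)O_2$. Then $B$ is independent of $\xi$, and
$$\frac{\det(\Gamma+V(z))}{\det\Gamma}=\sum_{J\subset\{1,\dots,m\}}\xi_J\det B(z)_{JJ},\qquad\xi_J=\prod_{i\in J}\xi_i .\tag{4.10}$$
Changing the signs of columns of $O_1$ shows that distinct principal minors are orthogonal in $L^2$.

Let $|J|=j$, and let $e_j$ denote the $j$th elementary symmetric function of the eigenvalues. In the Gaussian case $O_1^\top V$ has the law of $V$, so the rows of $B$ are i.i.d. given $O_2$. With $\Sigma=\Sigma_m(z,z)$, Maclaurin's inequality gives
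$$\mathbb E|\det B_{JJ}|^2=j!\,m^j\,\mathbb E\det(O_2^\top\Sigma O_2)_{JJ}=j!\,m^je_j(\Sigma)\Big/\binom mj\le j!\,(\operatorname{Tr}\Sigma)^j .$$
For $P_m$, the same moment is $|z|^{2j}m^j/\binom mj\le j!\,(e|z|^2)^j$. In both cases it is at most $j!\,C_0^j$ for a constant $C_0$.

**Step 2 (truncation).** Let $\Xi=\max_{i\ge3}i\xi_i$. By (A.3), the moments $\mathbb E\Xi^4$ and $\mathbb E\log^2(1+\xi_1)$ are bounded. Since $\prod_{i\ge1}(1+x^2/i^2)\le e^{\pi x}$ for $x\ge0$,
$$\sum_J|J|!\,C_0^{|J|}\xi_J^2=\int_0^\infty e^{-t}\prod_i(1+tC_0\xi_i^2)\,dt\le\int_0^\infty e^{-t}(1+tC_0\xi_1^2)^2e^{\pi\Xi\sqrt{tC_0}}\,dt .$$
For $N\ge2$, the part of this sum with $J\not\subset\{1,\dots,N\}$ obeys the same bound with the additional factor $tC_0\sum_{i>N}\xi_i^2\le tC_0\Xi^2/N$ in the integrand.

Set $\Theta=C(1+\xi_1)^4e^{C\Xi^2}$ with $C$ large. Conditionally on $\xi$, the sum (4.10) has second moment at most $\Theta$. Its part with $J\not\subset\{1,\dots,N\}$ has second moment at most $\Theta/N$. Also $\mathbb E\log^2\Theta\le C$. Part (a) follows from the inequality $\log^+|x|\le\frac12\log\Theta+|x|/\sqrt\Theta$.

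**Step 3 (finite corners).** The variables $\Theta,\xi_1,\dots,\xi_N$ are tight and have the same law in both cases. For (b), it therefore suffices to show that the upper-left $N\times N$ corners of $B(z)$, $z\in\mathcal Z$, converge jointly in law to $z\Gamma_N$, where $\Gamma_N$ is real Ginibre.

The first $N$ columns of a Haar orthogonal matrix have the law of $Y(Y^\top Y)^{-1/2}$, where $Y$ is an $m\times N$ standard Gaussian matrix. Since $Y^\top Y/m\to I_N$, this settles the case of $P_m$.

In the Gaussian case, Lemmas 4.2 and 4.3 give $\operatorname{Tr}\Sigma_m(z,z')\to z\bar z'$ and $\|\Sigma_m(1,1)\|_F\to0$, uniformly on $\Omega$. Thus $Y^\top\Sigma_m(1,1)Y\to I_N$ in $L^2$. Given $O_2$, the corner of $B(1)$ therefore has i.i.d. Gaussian rows whose covariance tends to $I_N$ in probability. Finally,
$$\mathbb E|B(z)_{ij}-zB(1)_{ij}|^2=\operatorname{Tr}\big[\Sigma_m(z,z)-\bar z\Sigma_m(z,1)-z\Sigma_m(1,z)+|z|^2\Sigma_m(1,1)\big]\to0.\qquad∎$$

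### 4.6 Proof of Theorem

*Proof of Theorem 3.1.* **Part (ii).** We first show that, for every $R$ and all large $n$,
$$\sup_{\beta_0\in[\beta_-,\beta_+]}\ \sup_{|z|\le2R}\ \mathbb E(\log^+|D_n(z)|)^2\le C_R .\tag{4.11}$$
Take $\mathcal Z=\{0,1,z\}$. By Lemmas 4.3 and 4.4, outside an event of probability $C/m$, the event $\Omega$ holds and $|D_n(z)|\le2|D^{\rm G}(z)|$. Lemma 4.5(a) bounds this contribution. The exceptional event contributes at most $(C/m)^{1/2}\|\log|D_n(z)|\|_4^2$, which tends to zero by Lemma 4.2. This proves (4.11).

Recall that $D_n(0)=1$. By the Poisson–Jensen formula, both $\log\max_{|z|\le R}|D_n|$ and the number of zeros in $|z|\le R$ are at most three times the average of $\log^+|D_n|$ over $|z|=2R$. Thus the local zero counts are bounded in $L^2$. By Montel's theorem, $(D_n)$ is also tight for locally uniform convergence. The same is true of $(P_m)$.

By Lemmas 4.3–4.5, the finite-dimensional laws of $D_n$ and $P_m$ approach each other. Every subsequence therefore has a further subsequence along which both converge in law to the same random entire function $F$, with $F(0)=1$. Hurwitz's theorem applied to $P_m$ shows that the zeros of $F$ have the law of $\mathrm{Gin}$, and in particular are simple. Applied to $D_n$, it gives convergence of the rescaled $\mathcal S_n$.

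Since $D_n(\bar z)=\overline{D_n(z)}$, the unique zero of $D_n$ near a simple real zero of $F$ is real. Zeros near a nonreal zero of $F$ are nonreal. Hence the real points converge as well.

**Part (i).** Fix $R>0$. Divide $[\beta_-,\beta_+]$ into windows by $\beta_1=\beta_-$ and $\beta_{i+1}=\beta_i+R/\sqrt{n\kappa(\beta_i)}$. The number of complete windows is
$$(1+o(1))\frac{\sqrt n}{R}\int_{\beta_-}^{\beta_+}\sqrt{\kappa(\beta)}\,d\beta .$$
Let $N_i$ count the singular temperatures in $[\beta_i,\beta_{i+1})$, with or without multiplicity. For any choice of indices $i(n)$, the proof of (ii) shows that $N_{i(n)}$ is bounded in $L^2$ and converges in law to $\mathrm{Gin}([0,R])$. By (2.2),
$$\limsup_n\max_i\mathbb E\big|N_i-R/\sqrt{2\pi}\big|\le C\sqrt R .$$
The last, incomplete window has bounded expected count. Summing over the windows, the $L^1$ error in (i) has upper limit at most $C/\sqrt R$. Let $R\to\infty$.

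**Part (iii).** Let $\varphi\in C_c^2(\mathbb C)$ be constant near $0$. Since $\int\Delta\varphi=0$,
$$\int\varphi\,d\mathcal S_n=\frac1{2\pi}\int\Delta\varphi\,\log|\det M|=\frac n{4\pi}\int\Delta\varphi\;\Phi_n(|\beta|^2)+\frac1{2\pi}\int\Delta\varphi\;\mathcal L_n .$$
The last term is $\prec\int|\Delta\varphi|$, by Lemma 4.1 and Minkowski's inequality. Away from $0$ we have $\Delta[\Phi_n(|\beta|^2)]=4\kappa_n(|\beta|)$, which proves (3.3).

By Borel–Cantelli and Lemma B.1, almost surely
$$\frac1n\int\varphi\,d\mathcal S_n\to\frac1{4\pi}\int\Delta\varphi\;\Phi(|\beta|^2)=\varphi(0)\lim_{t\downarrow0}t\Phi'(t)+\frac1\pi\int\varphi(\beta)\kappa(|\beta|)\,d^2\beta,$$
where the equality is Green's formula. As $t\downarrow0$, the mean $\mathbb E\nu_\lambda$ tends boundedly to $1$ for $\lambda>0$ and to $2$ for $\lambda=0$. By (3.2), the right side is therefore $\int\varphi\,d\rho$. A countable family of such $\varphi$ determines vague convergence. ∎

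## 5 Numerical Evaluation

For $d_{\rm qk}=n$, the Stieltjes transform of the Marchenko–Pastur law gives a closed form. With $t=r^2$ and $\vartheta=e^t-1-t$,
$$\rho(\{|\beta|\le r\})=t\Phi'(t)=1+\frac{2(te^t-e^t+1)}{\vartheta+\sqrt{\vartheta^2+4t\vartheta}} .$$
Differentiating gives $\kappa(1)\approx0.587$. Near the standard scale $\beta=1$, the asymptotic density is thus about $0.306\sqrt n$ singular temperatures per unit of $\beta$, or about $9.7$ at $n=1000$. These numbers evaluate the limit formula; we report no simulations.

## 6 Discussion

### 6.1 One Noise Matrix Across Temperatures

Up to normalization, the Gaussian equivalent of Hayase et al. (2025) is $\beta S+\sqrt{e^{\beta^2}-1-\beta^2}\,W$. It merges all Hermite degrees above one into a single noise matrix, which is harmless at a fixed temperature. By (3.2), however, $\beta^2\kappa$ is an average variance of the Hermite degree $\nu_\lambda$.

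If one uses the same $W$ for all $\beta$, the calculation of Lemma 4.2 retains only the variance of $\mathbb E[\nu_\lambda\mid\mathbf 1_{\nu_\lambda\ge2}]$. The resulting constant is strictly smaller. It tends to $0$ as $\beta\to\infty$, whereas $\kappa(\beta)\to1$.

### 6.2 Scope

The theorem concerns unmasked attention. A causal attention matrix is triangular with positive diagonal and is never singular. Our estimates do not cover real intervals that approach $0$ or $\infty$ with $n$. Near a fixed nonreal $\beta_0$ we expect complex Ginibre statistics, but we prove only (3.3) there.

## 7 Conclusion

As the inverse temperature crosses a fixed interval, a random attention matrix loses rank order $\sqrt n$ times. The single function $\kappa$ gives the density of these events, the scale of their real Ginibre statistics, and the density of the complex zeros. The mechanism is a trace that is nearly conserved as queries are eliminated. Fluctuations of the count, and its behavior at growing $\beta$, remain open.

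# Supplementary Materials

## A Notations and Quoted Inequalities

We write $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_p$ for the Euclidean, operator, Frobenius and $L^p$ norms, and $G^{\circ k}$ for an entrywise power. All estimates are for large $n$. Constants may depend on the key sequence, on the compact set containing $\beta_0$, and on bounds for $|\mathcal Z|$ and $\max_{z\in\mathcal Z}|z|$. They are otherwise uniform. Bounds of type $\prec$ can be multiplied, by Hölder's inequality, and give w.o.p. bounds, by Markov's inequality.

*Maurey–Pisier inequality* (Pisier, 1986). For a smooth function $F$ of a standard Gaussian vector and $p\ge1$,
$$\|F-\mathbb EF\|_p\le C_p\big\||\nabla F|\big\|_p .\tag{A.1}$$

*Reverse hypercontractivity* (Borell, 1982). Let $q,q'$ be independent standard Gaussian vectors, and put $q_\theta=q\cos\theta+q'\sin\theta$. If $f,g\ge0$ and $0\le\cos\theta\le1/2$, then
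$$\mathbb E[f(q)g(q_\theta)]\ge\big(\mathbb E\sqrt f\big)^2\big(\mathbb E\sqrt g\big)^2 .\tag{A.2}$$

*Small singular values* (Szarek, 1991, Theorem 1.2). The $i$th smallest singular value of an $m\times m$ real Ginibre matrix satisfies
$$\mathbb P\big(\sqrt m\,s_i\le\varepsilon i\big)\le(C\varepsilon)^{i^2}\qquad(\varepsilon>0).\tag{A.3}$$

## B Lemmas

### B.1 The Covariance Kernel

**Lemma B.1.** *(a) For fixed $k\ge3$, $\|G^{\circ k}-I\|\to0$.*

*(b) Uniformly for $t_0$ in a compact subset of $(0,\infty)$ and complex $t$ with $|t-t_0|\le1$,*
$$\|K(t_0)^{-1/2}K(t)K(t_0)^{-1/2}-I\|\le C|t-t_0| .$$

*(c) $\Phi_n\to\Phi$ locally uniformly on $(0,\infty)$, together with all derivatives.*

*Proof.* For (a), the diagonal entries tend uniformly to one, and the absolute off-diagonal row sums are at most $n^{1-2k/5}$.

For (b), write $K(t)=\mathbf 1\mathbf 1^\top+\sum_{k\ge1}t^kG^{\circ k}/k!$. Each $G^{\circ k}$ is positive semidefinite, and Schur's bound gives $\|G^{\circ k}\|\le\|G\|\max_jG_{jj}^{k-1}\le C2^k$. Hence $\|K(t)-K(t_0)\|\le C|t-t_0|$. By (a), the term $k=3$ gives $K(t_0)-\mathbf 1\mathbf 1^\top\succeq cI$, which proves (b).

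For (c), let $t$ range over a compact subset of $(0,\infty)$. The matrices $K(t)-\mathbf 1\mathbf 1^\top$ and $tG+(e^t-1-t)I$ have spectra in a fixed compact subset of $(0,\infty)$. Their difference has squared Frobenius norm $O(n^{2/5})$. By the Hoffman–Wielandt inequality, their log-determinants differ by $o(n)$. Adding $\mathbf 1\mathbf 1^\top$ changes the log-determinant by $O(\log n)$, so $\Phi_n\to\Phi$. By (b), $\Phi_n-\Phi_n(t_0)$ extends holomorphically and boundedly to a fixed disc about $t_0$. Vitali's theorem gives convergence of the derivatives. ∎

### B.2 Functions of a Single Query

Let $\beta_0$ lie in a compact subset of $\mathbb C\setminus\{0\}$, and fix $L\ge0$. Let $\beta_0,\dots,\beta_L$ be distinct, with $|\beta_l-\beta_0|\le Cn^{-1/2}$. Let $\mathcal W$ be the complex span of the $x_j(\beta_l)$. The next lemma is uniform however close the $\beta_l$ are.

**Lemma B.2 (Derivative bounds).** *There are linear functionals $c_{jl}$ on $\mathcal W$, for $j\le n$ and $0\le l\le L$, with $\sum_{j,l}|c_{jl}(F)|^2\le C\|F\|_2^2$. There is also a function $\Lambda(q)\prec1$ such that, for all $F\in\mathcal W$ and all $q$,*
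$$|\nabla F(q)|\le\Lambda(q)\|F\|_2,\qquad\|\nabla^2F(q)\|\le\Lambda(q)\max_{j,l}|c_{jl}(F)| .$$

*Proof.* Let $h_{jl}(s)$ be the divided difference at $\beta_0,\dots,\beta_l$ of $\beta\mapsto e^{\beta s-\beta^2G_{jj}/2}$. The contour formula on $|\beta-\beta_0|=1$ gives
$$|h_{jl}(s)|+|h_{jl}'(s)|+|h_{jl}''(s)|\le Ce^{C|s|}\qquad(s\in\mathbb C).\tag{B.1}$$
Every $F\in\mathcal W$ can be written as $F=\sum_{j,l}c_{jl}h_{jl}(q\cdot w_j)$.

The Hermite expansion is $x_j(\beta)=\sum_k\beta^k\eta_{jk}$, with $\mathbb E\eta_{jk}\eta_{j'k'}=\delta_{kk'}G_{jj'}^k/k!$. Let $p_{kl}$ be the divided difference of $\beta^k$ at $\beta_0,\dots,\beta_l$. Keeping only the degrees $3\le k\le L+3$ and using Lemma B.1(a), we obtain
$$\|F\|_2^2\ge c\sum_j\sum_{k=3}^{L+3}\Big|\sum_lp_{kl}c_{jl}\Big|^2 .$$
Here $p_{kl}=\binom kl\beta_0^{k-l}+o(1)$. The square matrix $\big(\binom kl\big)$ is invertible, because $\binom kl$ is a polynomial in $k$ of degree exactly $l$. Thus $\sum|c_{jl}|^2\le C\|F\|_2^2$. In particular the coefficients are unique and linear in $F$.

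Let $W$ have rows $w_j^\top$, so that $\|W\|^2=\|G\|$. Put $F_j=\sum_lc_{jl}h_{jl}$. Then
$$\nabla F=W^\top\big(F_j'(q\cdot w_j)\big)_j,\qquad\nabla^2F=W^\top\operatorname{diag}\big(F_j''(q\cdot w_j)\big)W .$$
By (B.1), we may take $\Lambda=C\exp(C\max_j|q\cdot w_j|)$. Bounding the maximum by a sum gives $\|\Lambda\|_p\le C_pn^{1/p}$ for every $p$, so $\Lambda\prec1$. ∎

**Lemma B.3 (Concentration).** *Let $f,g$ be vectors of equal length with entries in $\mathcal W$, and put $\Sigma_f=\mathbb Eff^*$ and $\Sigma_g=\mathbb Egg^*$. Then*
$$|f|\prec(\operatorname{Tr}\Sigma_f)^{1/2},\qquad g^*f-\mathbb Eg^*f\prec(\operatorname{Tr}\Sigma_f\Sigma_g)^{1/2}.$$

*Proof.* Lemma B.2 and (A.1) give $F\prec\|F\|_2$ for $F\in\mathcal W$. The triangle inequality in $L^{p/2}$, applied to $\sum_i|f_i|^2$, gives the first bound.

Fix a point $q$. The vector $\sum_i\overline{g_i(q)}\nabla f_i(q)$ is the gradient at $q$ of the function $g(q)^*f\in\mathcal W$, whose norm is $|\Sigma_f^{1/2}g(q)|$. The other term in the product rule is treated in the same way. Hence
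$$|\nabla(g^*f)|\le\Lambda\big(|\Sigma_f^{1/2}g|+|\Sigma_g^{1/2}f|\big).$$
Now apply the first bound and (A.1). ∎

**Lemma B.4 (Logarithmic moments).** *If $F\in\mathcal W$ and $\|F\|_2=1$, then $\log|F|\prec1$.*

*Proof.* Let $\mathcal G=\{q:|F(q)|\ge1/2\}$. Lemma B.3 and the Paley–Zygmund inequality give $1/\mathbb P(\mathcal G)\prec1$.

The function $u(\theta)=F(q\cos\theta+q'\sin\theta)$ is entire. By (B.1), it is bounded on $|\theta|\le8$ by
$$\mathcal M=C\sqrt n\,\exp\Big(C\max_j|q\cdot w_j|+C\max_j|q'\cdot w_j|\Big),\qquad\log\mathcal M\prec1 .$$
Suppose that $q\in\mathcal G$. By Jensen's formula, $u$ has at most $C\log\mathcal M$ zeros in $|\theta|<4$. Divide $u$ by their Blaschke factors for this disc. By Harnack's inequality, the logarithm of the modulus of the quotient is $O(\log\mathcal M)$ on $|\theta|\le2$. The logarithm of the modulus of each Blaschke factor is bounded in $L^{2p}[0,2]$. Therefore
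$$\int_{\pi/3}^{\pi/2}\mathbb E\Big[\mathbf 1_{\mathcal G}(q)\,\big|\log|F(q_\theta)|\big|^{2p}\Big]d\theta\le C_p\,\mathbb E(\log\mathcal M)^{2p}.$$
By (A.2), the integrand is at least $\mathbb P(\mathcal G)^2\big(\mathbb E|\log|F||^p\big)^2$. This proves the claim. ∎

### B.3 Normal Approximation

**Lemma B.5.** *Let $f$ be a real vector with $O(m)$ entries. Suppose each entry is the real or imaginary part of some $F\in\mathcal W$ with*
$$\|F\|_2\le C,\qquad|\mathbb EF|+\max_{j,l}|c_{jl}(F)|\le C\sqrt{m/n}.$$
*Let $g$ be centered Gaussian with covariance $\mathbb Eff^\top$. Then $f$ and $g$ can be coupled so that $\mathbb E|f-g|\le m^{-8}$.*

*Proof.* For independent queries $q,q'$, put
$$\tau_{ij}=\int_0^1\nabla f_i\big(sq+\sqrt{1-s^2}\,q'\big)\cdot\nabla f_j(q)\,ds .$$
The Gaussian covariance identity gives $\operatorname{Cov}(f_i,\varphi(f))=\sum_j\mathbb E[\tau_{ij}\partial_j\varphi(f)]$ for smooth Lipschitz $\varphi$. In particular, $\mathbb E\tau_{ij}=\mathbb Ef_if_j+O(m/n)$.

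Each term in the gradient of $\tau_{ij}$ is a Hessian applied to a gradient. Lemma B.2 and (A.1) thus give $\operatorname{Var}\tau_{ij}\le C\|\Lambda\|_4^4\,m/n$. Take $g$ independent of $(q,q')$, and differentiate along $\sqrt t\,(f-\mathbb Ef)+\sqrt{1-t}\,g$. For every $\varepsilon>0$, this yields
$$|\mathbb E\varphi(f-\mathbb Ef)-\mathbb E\varphi(g)|\le\frac12\sum_{i,j}\|\partial_{ij}\varphi\|_\infty\,\mathbb E|\tau_{ij}-\mathbb Ef_if_j|\le C_\varepsilon\frac{n^\varepsilon m^{5/2}}{\sqrt n}\max_{i,j}\|\partial_{ij}\varphi\|_\infty .$$

Convolving a $1$-Lipschitz function with $\mathcal N(0,\sigma^2I)$ changes it by at most $C\sigma\sqrt m$ and bounds its second derivatives by $1/\sigma$. Also $|\mathbb Ef|\le Cm/\sqrt n$ and $n^{-1/2}\le Cm^{-20}$. With $\sigma=m^{-9}$, the $1$-Wasserstein distance between $f$ and $g$ is at most $C_\varepsilon n^\varepsilon m^{-17/2}$. For small $\varepsilon$ and large $n$ this is below $m^{-8}$, and Kantorovich duality supplies the coupling. ∎
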